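\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NPPP}{\ensuremath{\mathrm{NP}^{\mathrm{PP}}}}

\title{The complexity of the Probabilistic Profitable Tour Problem\\ on every minor-closed family of road maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the probabilistic profitable tour problem (PPTP) a company selects customers in advance, each customer requests service independently with a known probability, and the selected customers who do so are visited along a shortest tour. The aim is to maximize expected prizes minus expected travel cost. Polynomial algorithms are known for lines and trees. We determine the complexity of the problem for every minor-closed family of undirected road maps, with customers allowed anywhere along the roads. A junction is a node of degree at least three within a block of the map. With lengths in binary, the PPTP is polynomial if there are no junctions, NP-complete if there are some but their number per block is bounded, and \NPPP-complete otherwise. The expected cost of a given selection is computable in polynomial time in the first two cases and is \#P-hard in the third. In particular, the PPTP is hard for the whole polynomial hierarchy on series-parallel networks, where its deterministic version is easy. With lengths in unary the same three cases occur, and the second boundary moves to bounded treewidth.
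\end{abstract}

\section{Introduction}

In a routing problem with profits, the carrier chooses its customers as well as its route \citep{FDG05}. The profitable tour problem is the version that maximizes collected prizes minus travel cost. When requests are random and customers must be chosen before the requests are known, the choice becomes a problem of a priori optimization \citep{J88,BJO90}, called the Probabilistic Profitable Tour Problem (PPTP) \citep{ZWL17}. We use the formulation of \citet{AMR22}: requests are independent, and on each day the selected customers who issue a request are served by a shortest tour.

The deterministic problem is well understood on special networks \citep{ABST14}, and dynamic programming finds optimal tours on ladders and series-parallel graphs \citep{RR83,CFN85}. For the PPTP, Angelelli, Mansini and Rizzi gave $O(n^2)$ algorithms on a line \citep{AMR23} and on a tree \citep{AMR22}. They point out that the complexity is open in many other cases, and they propose the study of further topologies.

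On a tree, the expected cost of a selection has a closed formula. In a network with cycles the best route changes with the requests, and it is not even clear that the PPTP belongs to NP. Expectations of optimal values are often \#P-hard. This is known for two-stage stochastic programs \citep{DS06,HKW16}, for spanning trees on randomly present points \citep{KCS11}, and for routing with service commitments \citep{SGSF26,GS26}. Upper bounds for two-stage problems in terms of counting classes are given by \citet{CSW20}. These results do not say which road networks cause the difficulty, nor how hard the first-stage choice of the PPTP is.

In this paper we answer both questions for every minor-closed family $\HH$ of undirected road maps, where customers may lie anywhere along the roads. A \emph{junction} of a block is a node incident to at least three edges of that block. Let $J(\HH)$ be the supremum of the number of junctions in one block of a map in $\HH$. Table~\ref{tab:results} gives the classification.

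\begin{table}[htb]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Lengths in binary}} & \multicolumn{2}{c|}{\textbf{Lengths in unary}}\\
\textbf{Family} & Expected cost & PPTP & Expected cost & PPTP\\ \hline\hline
$J=0$ (cacti) & polynomial & polynomial & polynomial & polynomial\\ \hline
$0<J<\infty$ & polynomial & NP-c. & polynomial & NP-c.\\ \hline
$J=\infty$, bounded treewidth & \#P-hard & \NPPP-c. & polynomial & NP-c.\\ \hline
unbounded treewidth & \#P-hard & \NPPP-c. & \#P-hard & \NPPP-c.\\ \hline
\end{tabular}
\caption{Complexity on a minor-closed family of maps (``c.'' stands for complete)}\label{tab:results}
\end{table}

The class \NPPP\ consists of the problems solvable by an NP machine with a counting oracle, and it contains the polynomial hierarchy \citep{T91}. Thus, with binary lengths, the PPTP is as hard on series-parallel networks as on arbitrary ones. The classification also tells when a compact deterministic equivalent exists. Unless the polynomial hierarchy collapses, the instances on $\HH$ can be converted in polynomial time into mixed integer linear programs with the same optimal value if and only if $J(\HH)$ is finite.

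The first row of the table follows quickly from the submodularity of tour lengths on cacti, a case of a theorem of \citet{HP95}, and NP-hardness takes a short reduction. Our main contribution is the boundary between NP and \NPPP. On the algorithmic side, we show that any number of parallel roads can be described by six numbers that take only polynomially many values. On the hardness side, we show that every family with $J=\infty$ contains networks whose tour length compares a sum of independent variables with a threshold. The expected profit is then the mean of a convex function of this sum. The usual way to extract a count from such a function is to take differences of several evaluations, which cannot be done inside a single maximization. We construct an additional random summand that performs the differencing within one expectation.

The rest of the paper is arranged as follows. Section~\ref{SEC:notation} defines the problem. Section~\ref{SEC:properties} studies shortest tours and the maps with many junctions. Section~\ref{SEC:algorithms} contains the algorithms, and Section~\ref{SEC:hardness} the reductions and the main theorems. Section~\ref{SEC:conclusions} concludes. Three proofs are given in the Appendix.

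\section{Notation and problem definition}\label{SEC:notation}

\subsection{Notation}

Graphs are finite, undirected and loopless, and may have parallel edges. A \emph{minor} is obtained by deleting nodes and edges and contracting edges. A contraction keeps parallel edges and discards loops. A \emph{block} is a maximal connected subgraph without a cut node. For a graph $H$, let $J(H)$ be the largest number of junctions in one of its blocks, and let $J(\HH)=\sup_{H\in\HH}J(H)$. Subdividing edges does not change $J(H)$. A connected graph has $J(H)=0$ exactly when it is a \emph{cactus}, that is, when each block with an edge is a single edge or a cycle.

A \emph{network} $N$ is a connected graph with non-negative rational edge lengths, a depot $o$, and a set of customers among the other nodes. Customer $v$ has a rational prize $p_v>0$ and issues a request with rational probability $\pi_v\in(0,1]$, independently of the others. We say that $H$ is a \emph{map} of $N$ if $N$ is a subdivision of $H$. Table~\ref{tab:notation} lists the remaining notation.

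\begin{table}[htb]
\centering
\begin{tabular}{|l|p{11.5cm}|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline\hline
$n$, $\Lambda$ & number of nodes plus edges of $N$, total length of its edges\\ \hline
$\omega$ & random set of the customers who issue a request\\ \hline
$S$ & set of selected customers; those in $S\cap\omega$ are called \emph{active}\\ \hline
$\tau(X)$ & length of a shortest closed walk through $o$ and all nodes of $X$\\ \hline
$[\,\cdot\,]$, $z^+$ & indicator of a condition, $\max(z,0)$\\ \hline
\end{tabular}
\caption{Main notation}\label{tab:notation}
\end{table}

\subsection{Problem definition}

The expected cost and the expected profit of a selection $S$ are
\[
\CC(S)=\EE\,\tau(S\cap\omega),\qquad \GG(S)=\sum_{v\in S}p_v\pi_v-\CC(S).
\]
Given a network with a map in $\HH$ and a rational $K$, the problem PPTP$(\HH)$ asks whether $\max_S\GG(S)\geq K$. Given such a network and a set $S$, the problem EVAL$(\HH)$ asks for $\CC(S)$. Numbers are written in binary. In the versions with \emph{unary lengths}, the lengths are integers written in unary, while the other numbers remain in binary. Completeness refers to polynomial many-one reductions.

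Three kinds of customers recur in the reductions. A customer is \emph{sure} if $\pi_v=1$, and \emph{forced} if $p_v=(2\Lambda+1)/\pi_v$. A \emph{post} is a customer that is both sure and forced. Since $0\leq\CC(S)\leq2\Lambda$, every optimal set contains all forced customers. In the reductions we therefore consider only sets that contain them.

\section{Properties}\label{SEC:properties}

We first describe shortest tours road by road. We then identify three maps that cannot all be avoided when there are many junctions, and compute the tour length on each of them.

\subsection{Blocks and roads}

By Euler's theorem, $\tau(X)$ is the least length of a connected multigraph on edges of $N$ that has even degrees and contains $X\cup\{o\}$. No edge is needed more than twice.

For a block $B$, let $\gamma_B(v)$ be the node at which the paths from $v$ first meet $B$. A tour restricts to a tour in each block, and tours in the blocks can be joined at the cut nodes. This gives the following.

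\begin{fact}\label{F:blocks}
We have $\tau(X)=\sum_B\tau_B(\gamma_B(X))$, where $\tau_B$ is the tour length in block $B$ with depot $\gamma_B(o)$. For $X=S\cap\omega$, the nodes $u$ of $B$ belong to $\gamma_B(X)$ independently, with probabilities $1-\prod_{v\in S:\gamma_B(v)=u}(1-\pi_v)$.
\end{fact}

Suppose now that some nodes, including the depot, are designated as \emph{terminals}, and that the edges are partitioned into \emph{roads}. A road is a path between two distinct terminals whose inner nodes are non-terminals of degree two. Fix the active nodes, and let $r$ be a road with ends $u,v$ and length $L_r$. Its active inner nodes cut it into \emph{gaps}, and we write $g_r$ for the length of the largest gap. Let $f_r(u)$ be the distance along $r$ from $u$ to the last active inner node, or $0$ if there is none. The cost of serving $r$ by return trips from the ends in a set $U\subseteq\{u,v\}$ is
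\[
h_r(\{u,v\})=2(L_r-g_r),\qquad h_r(\{u\})=2f_r(u),\qquad h_r(\{v\})=2f_r(v).
\]
We put $h_r(\emptyset)=0$ if $r$ has no active inner node, and $h_r(\emptyset)=\infty$ otherwise. Enlarging $U$ never increases $h_r(U)$. These are the ways in which \citet{RR83} serve a warehouse aisle.

\begin{definition}
A \textbf{plan} consists of a set $W$ of terminals, containing the depot and all active terminals, and of a number of crossings $m_r\in\{0,1,2\}$ for every road. Crossed roads have both ends in $W$, and the graph on $W$ with $m_r$ copies of each road $r$ is connected and has even degrees. A crossed road costs $m_rL_r$. An uncrossed road with ends $u,v$ costs $h_r(W\cap\{u,v\})$.
\end{definition}

\begin{proposition}\label{P:plan}
The length of a shortest tour equals the least total cost of a plan.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:plan}]
A plan together with its return trips is a tour of the same cost. Conversely, take a shortest tour that uses each edge at most twice, and let $W$ be the terminals it visits. The multiplicities along a road $r$ all have the same parity. If none is zero, they are all $1$ or all $2$, and this value is $m_r$. Otherwise put $m_r=0$. By connectivity, the used edges of $r$ then form doubled segments that start at ends in $W$. These segments contain all active inner nodes, so they cost at least $h_r(W\cap\{u,v\})$. Removing them changes neither the parities nor the connectivity among terminals.
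\end{proof}

\subsection{Parallel roads}

The roads between two given terminals $u,v$ form a \emph{bundle}. For such a road, put
\[
\beta_r=\min\bigl(L_r,\,h_r(\{u,v\})\bigr).
\]
Every plan pays at least $\beta_r$ on $r$. We call $r$ \emph{$U$-heavy} if $h_r(U)>L_r$.

\begin{proposition}\label{P:heavy}
If $r$ is not $U$-heavy, then $h_r(U)=\beta_r$. In an optimal plan, the bundle between $u$ and $v$ has at most one uncrossed road that is $(W\cap\{u,v\})$-heavy.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:heavy}]
Let $h_r(U)\leq L_r$. It suffices to show that $h_r(U)=h_r(\{u,v\})$. If $U=\emptyset$, no inner node is active and both values are zero. If $U=\{u\}$, the gap at $v$ has length $L_r-f_r(u)\geq L_r/2$. It is therefore a largest gap, and both values are $2f_r(u)$. The case $U=\{v\}$ is symmetric.

Suppose that an optimal plan leaves two $U$-heavy roads of the bundle uncrossed, where $U=W\cap\{u,v\}$. Its cost is finite, so $U\neq\emptyset$. Add $u$ and $v$ to $W$ and cross each of the two roads once. This is again a plan. The two roads become strictly cheaper and no other road becomes more expensive, a contradiction.
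\end{proof}

\subsection{Maps with many junctions}

A \emph{digon} is a pair of parallel edges. For $t\geq1$ we define three series-parallel graphs, with $i$ ranging over $1,\ldots,t$.
\begin{itemize}
\item The \emph{$t$-necklace} has nodes $v_0,\ldots,v_t$, digons $v_{i-1}v_i$, and a closing edge $v_tv_0$.
\item The \emph{$t$-fan} has nodes $v_0,\ldots,v_t$, digons $v_0v_i$, single edges $v_{i-1}v_i$, and a closing edge $v_tv_0$.
\item The \emph{$t$-lantern} has nodes $v_0,\ldots,v_t,w$, digons $v_0v_i$, single edges $v_iw$, and a closing edge $wv_0$.
\end{itemize}
The next statement is an unavoidable-minor result in the manner of \citet{OOT93}. We prove it in the Appendix.

\begin{proposition}\label{P:minors}
A minor-closed family $\HH$ with $J(\HH)=\infty$ contains all necklaces, or all fans, or all lanterns.
\end{proposition}

\subsection{Comparing a sum with a threshold}

We use two types of road. A \emph{plain road}, of length at least $1$, has as inner nodes a post at every integer distance from its first end. Its largest gap is $1$.

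A \emph{window} of width $a\in[0,\frac12]$ is a stretch of length $1+a$ between two posts. It contains at most two further customers, at distances $\frac12$ and $\frac34$ from its first post. The window is \emph{open} if none of these is active. An open window is a gap of length $1+a$, and all gaps in a closed window have length at most $1$.

A \emph{signal road} consists of a unit edge, one or more consecutive windows, and another unit edge. Its \emph{signal} $y$ is the largest width of an open window, or $0$ if none is open. Its length is at least $3$ and its largest gap is $1+y$.

\begin{proposition}\label{P:threshold}
Let $t$ signal roads and a rational $T\in[0,\frac12]$ be given, and let $Y$ be the sum of the signals. For each of the $t$-necklace, the $t$-fan and the $t$-lantern, we can construct in polynomial time a network with that map and a number $c$ with the following properties. The network contains the signal roads, its other customers are posts, and whenever all posts are active a shortest tour has length
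\begin{equation}\label{eq:threshold}
c-2\max(Y,T).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:threshold}]
Let signal road $i$ have length $L_i$ and signal $y_i$. Put $L=\sum_iL_i$ and $P=\lceil2L\rceil+2$. The depot is $v_0$, the nodes $v_1,\ldots,v_t$ are posts, and the terminals are the nodes of the map. If both its ends are visited, an uncrossed signal road costs $2(L_i-1-y_i)$, which lies between $L_i$ and $2L_i$. A plain road of length $P$ costs $P$ if crossed once, and at least $2P-2$ otherwise. We apply Proposition~\ref{P:plan}.

\smallskip
\textbf{Necklace.} Digon $i$ consists of signal road $i$ and a plain road of length $P$. The closing road is plain, of length $L_0=L-2t+2-2T\geq1$. Since degrees are even, the total numbers of crossings of the digons and of the closing road all have the same parity.

If this parity is even, the cheapest choice crosses every road of every digon once and leaves the closing road uncrossed. It costs
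\[
tP+L+2L_0-2=tP+2L-2t+L_0-2T.
\]
If the parity is odd, digon $i$ costs at least the smaller of $P+2(L_i-1-y_i)$ and $L_i+2P-2$, which is the former. The cheapest choice crosses all plain roads once and no signal road, and costs $tP+2L-2t+L_0-2Y$. Both choices are connected, so \eqref{eq:threshold} holds.

\smallskip
In the other two maps, each digon consists of two plain roads of length $P$, the single edges become the signal roads, and the closing edge is not subdivided. Crossing each plain road once and nothing else is a plan of cost less than $2tP+2L$. A plan in which some plain road is not crossed exactly once costs at least $2tP+P-2\geq2tP+2L$. Hence an optimal plan crosses each plain road once.

\smallskip
\textbf{Fan.} The closing edge has length $L-2t-2T\geq0$. The numbers of crossings of the signal roads and of the closing edge have the same parity. The least cost is $2tP+2L-2t-2Y$ in the even case and $2tP+2L-2t-2T$ in the odd case.

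\smallskip
\textbf{Lantern.} The closing edge has length $T$, and $w$ is not a customer. Every signal road is crossed an even number of times, and hence so is the closing edge. If $w\notin W$, the cost is $2tP+2L-2t$, because the last post of each signal road is at distance $1$ from $w$. If $w\in W$, some road at $w$ is crossed twice. Compared with leaving it uncrossed, this adds $2T$ for the closing edge and $2(1+y_i)>2T$ for signal road $i$. The least cost is then $2tP+2L-2t-2Y+2T$. The minimum of the two costs has the form \eqref{eq:threshold}.
\end{proof}

\section{Algorithms}\label{SEC:algorithms}

\subsection{Boundedly many junctions per block}

A block with few junctions may still have arbitrarily many roads, and its tour length may take exponentially many values. We avoid computing this distribution. Instead we subtract $\sum_r\beta_r$, whose mean follows from linearity, and compute the distribution of the remainder.

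For a road with ends $u,v$, define the non-negative numbers
\[
\delta_r(0)=h_r(\{u,v\})-\beta_r,\qquad \delta_r(1)=L_r-\beta_r,\qquad\delta_r(2)=2L_r-\beta_r.
\]

\begin{definition}
The \textbf{summary} of a set of roads between $u$ and $v$ has six entries. For each $U\subseteq\{u,v\}$, the entry $D_U$ is $\sum_r(h_r(U)-\beta_r)$ if at most one road is $U$-heavy, and $\infty$ otherwise. The entries $A_1$ and $A_2$ are the minima of $\sum_r\delta_r(m_r)$ over all $m_r\in\{0,1,2\}$ such that $\sum_rm_r$ is, respectively, odd, and even and positive.
\end{definition}

The empty set of roads has $D_U=0$ and $A_1=A_2=\infty$.

\begin{proposition}\label{P:summary}
If inner nodes are active independently, the summary of a bundle takes $n^{O(1)}$ values, and its distribution can be computed in polynomial time.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:summary}]
The numbers $h_r(U)$, $\beta_r$ and $\delta_r(m)$ are determined by the first active inner node of $r$, the last one, and the largest gap. There are $O(n^4)$ such triples. We obtain their distribution by scanning the road and keeping, for each prefix, the joint distribution of its first active node, its last active node and its largest completed gap. Let $\mathcal{D}$ consist of $0$, $\infty$ and all possible values of $h_r(U)-\beta_r$ and $\delta_r(m)$ over all roads. Then $|\mathcal{D}|=n^{O(1)}$.

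We claim that, for any set of parallel roads, each entry of the summary is a sum of two members of $\mathcal{D}$. For $D_U$ this holds because only $U$-heavy roads contribute, by Proposition~\ref{P:heavy}. For a finite entry $A_s$, take a minimizer $m$ and a road $r_0$ with $m_{r_0}>0$. Each road has a value $d_r\in\{0,1\}$ with $\delta_r(d_r)=0$. Among the roads other than $r_0$, reset $m_r$ to $d_r$ whenever the two have the same parity, and then reset the remaining roads two at a time. The sum $\sum_rm_r$ stays positive and keeps its parity, and the cost does not increase. At the end, only $r_0$ and at most one other road contribute. This proves the claim.

Next we show how to update a summary when a road $r$ is added. We have $D_U>0$ exactly when some earlier road is $U$-heavy. Thus the new entry is $\infty$ if $D_U>0$ and $r$ is $U$-heavy, and it is $D_U+h_r(U)-\beta_r$ otherwise. Put $A_0=\min(A_2,D_{\{u,v\}})$. This is the minimum of $\sum\delta_r(m_r)$ over the earlier roads for an even total, zero included. Indeed, if two of them are $\{u,v\}$-heavy, crossing both once is cheaper than crossing nothing. The new entries are therefore
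\begin{align*}
A_1'&=\min\{A_1+\delta_r(0),\ A_0+\delta_r(1),\ A_1+\delta_r(2)\},\\
A_2'&=\min\{A_2+\delta_r(0),\ A_1+\delta_r(1),\ A_0+\delta_r(2)\}.
\end{align*}
Road $r$ is independent of the earlier roads, so the new distribution is obtained by enumerating the pairs formed by an old summary and a triple. All probabilities have the product of the input denominators as a common denominator, so they have polynomial size.
\end{proof}

\begin{proposition}\label{P:eval}
On an input $I$ with network $N$, the value $\CC(S)$ can be computed in time $|I|^{O((J(N)+1)^2)}$.
\end{proposition}

\begin{algorithm}[htb]
\caption{\texttt{ExpectedCost}}\label{A:eval}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a network $N$ and a set $S$ of customers}
\Output{$\CC(S)$}
$z=0$\;
\For{each block $B$ of $N$ that has an edge}{
 compute the depot and the node probabilities of $B$ by Fact~\ref{F:blocks}\;
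 take as terminals the junctions, the depot and, if this gives only one node, a second node\;
 add $\sum_r\EE\,\beta_r$ to $z$, and compute the distribution of the summary of each bundle\;
 \For{each set of active terminals and each choice of one summary per bundle}{
  add to $z$ the minimum \eqref{eq:remainder}, multiplied by the probability of this choice\;
 }
}
\Return $z$
\end{algorithm}

\begin{proof}[Proof of Proposition \ref{P:eval}]
We use Algorithm~\ref{A:eval}.

\smallskip
\textbf{Correctness.} By Fact~\ref{F:blocks} it suffices to consider one block. It has at least two terminals and no cut node, so its edges are partitioned into roads with distinct ends. The feasibility of a plan depends only on $W$ and on whether the total number of crossings in each bundle is zero, odd, or even and positive. Encode these three cases by $s_{uv}=0,1,2$. We claim that
\begin{equation}\label{eq:remainder}
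\tau_B-\sum_r\beta_r=\min_{(W,s)\text{ feasible}}\Bigl(\sum_{s_{uv}=0}D^{uv}_{W\cap\{u,v\}}+\sum_{s_{uv}>0}A^{uv}_{s_{uv}}\Bigr),
\end{equation}
where the superscript names the bundle. Every finite value on the right is the cost of a plan minus $\sum_r\beta_r$. Conversely, by Proposition~\ref{P:heavy}, an optimal plan never uses an entry $D_U$ that was set to $\infty$ because of two heavy roads. This proves \eqref{eq:remainder}. The bundles and the terminals are mutually independent, so the algorithm computes the mean of the right-hand side.

\smallskip
\textbf{Complexity.} A block has $k\leq J(N)+2$ terminals and fewer than $k^2$ bundles. By Proposition~\ref{P:summary}, the inner loop has $n^{O(k^2)}$ iterations. Each of them examines at most $2^k3^{k^2}$ pairs $(W,s)$.
\end{proof}

\subsection{Bounded treewidth and unary lengths}

\begin{proposition}\label{P:treewidth}
If $\HH$ has bounded treewidth, then EVAL$(\HH)$ with unary lengths is solvable in polynomial time.
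\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:treewidth}]
Subdivisions of members of $\HH$ also have bounded treewidth. Compute a nice tree decomposition of $N$ of bounded width, in which each edge is introduced once, every bag contains $o$, and the root bag is $\{o\}$ \citep[Chapter~7]{C15}.

For a fixed active set, consider the usual dynamic program. A partial tour at a bag is a multigraph, with multiplicities at most two, on the nodes and edges introduced at or below that bag. It contains $o$ and all active forgotten nodes, its forgotten nodes have even degree, and each of its components meets the bag. Its type records the nodes of the bag that it contains, their parities, and their partition into components. The table of the bag gives the least length for each type. The table at the root gives $\tau$.

Each table is a function of the tables of the children and, when a node is forgotten, of whether that node is active. Hence it depends only on the nodes forgotten so far. It follows that the two tables combined at a join are independent, and that a node being forgotten is independent of the table below it. A table has a bounded number of entries, all in $\{0,\ldots,2\Lambda\}\cup\{\infty\}$. There are thus polynomially many tables, and their distributions can be computed from the leaves to the root.
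\end{proof}

\subsection{Cacti and general networks}

For completeness we give a direct argument for cacti; compare \citet{HP95}.

\begin{proposition}\label{P:cactus}
On a cactus, an optimal set can be found in polynomial time.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:cactus}]
Draw a cycle of length $L>0$ as a circle, and index its diameters by $[0,L/2)$. Let $a$ be the length of a shortest arc containing $X\cup\{o\}$. Then $\tau(X)=\min(L,2a)$, and the diameters that separate $o$ from some node of $X$ have measure $\min(L/2,a)$. Grouping the diameters that split the nodes in the same way gives
\[
\tau(X)=\sum_jc_j\,[X\cap V_j\neq\emptyset],
\]
with $O(n)$ explicit node sets $V_j$ and weights $c_j\geq0$. A single edge has such a formula too, and so does the whole cactus, by Fact~\ref{F:blocks}. Therefore $\CC(S)=\sum_jc_j(1-\prod_{v\in S\cap V_j}(1-\pi_v))$. Each term is submodular in $S$, so $-\GG$ is submodular and can be minimized in polynomial time \citep{GLS81}.
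\end{proof}

\begin{proposition}\label{P:upper}
On arbitrary networks, the PPTP belongs to \NPPP.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:upper}]
Scale lengths, prizes and $K$ so that the lengths are integers. Let $q_v$ be the denominator of $\pi_v$. A uniform vector $e\in\prod_v\{1,\ldots,q_v\}$ generates the outcome $\omega(e)=\{v:e_v\leq q_v\pi_v\}$. Thus $\CC(S)\prod_vq_v$ is the number of pairs $(e,j)$ with $j\in\{1,\ldots,2\Lambda\}$ and $\tau(S\cap\omega(e))\geq j$. This condition is in coNP. By \citet{TW92}, the witnesses of a predicate in the polynomial hierarchy can be counted in polynomial time with a \#P oracle, and hence with a PP oracle. It remains to guess $S$.
\end{proof}

\section{Hardness and classification}\label{SEC:hardness}

We reduce from E-MAJSAT, which is \NPPP-complete \citep{LGM98}. The input is a Boolean formula $\varphi(x,z)$ with $x\in\{0,1\}^k$ and $z\in\{0,1\}^{k'}$, $k'\geq1$. Let $\#(x)$ be the number of $z$ for which $\varphi(x,z)$ holds. The question is whether some $x$ has $\#(x)\geq\kappa$, where $\kappa=2^{k'-1}+1$. When $k=0$, computing the count is \#P-hard.

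\subsection{Unboundedly many junctions per block}

We need two preliminary statements. The first is a standard encoding.

\begin{proposition}\label{P:encoding}
From $\varphi$ we can compute in polynomial time non-negative integers $a_1,\ldots,a_k$ and $b_0,\ldots,b_m$ such that, for every $x$, the number of solutions $\zeta\in\{0,1\}^m$ of
\begin{equation}\label{eq:knapsack}
\sum_{i=1}^ka_ix_i+\sum_{j=1}^mb_j\zeta_j=b_0
\end{equation}
is $\#(x)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:encoding}]
Write $\varphi$ as a circuit of NAND gates. For a gate with inputs $u,v$ and output $g$, introduce a binary variable $s$ and the equation $u+v+2g+s=3$. Given $u$ and $v$, it has exactly one binary solution, in which $g$ is their NAND. Add an equation that sets the output of the circuit to $1$. Both sides of every equation lie between $0$ and $5$, so the system is equivalent to the sum of its equations with weights $1,6,6^2,\ldots$ The vector $\zeta$ consists of $z$ and the new variables.
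\end{proof}

The second is the main device. A suitable random shift turns the function $z^+$ into a quadratic polynomial plus the indicator of a single point.

\begin{proposition}\label{P:noise}
Let $R\geq4$ be an integer. Let $\Xi_1$ be uniform on $\{0,\ldots,R-1\}$. Independently, let $\Xi_2$ take the values $0,2,R-1,R+1$ with probabilities $\frac38,\frac18,\frac18,\frac38$. Put $\Xi=\Xi_1+\Xi_2-R$. Then, for every integer $z$ with $|z|\leq R-1$,
\begin{equation}\label{eq:noise}
8R\;\EE(z+\Xi)^+=2(z+R)^2+1+[z=0].
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:noise}]
The variable $\Xi$ is a mixture of the uniform distributions on the integers of $[-R,-1]$, $[2-R,1]$, $[-1,R-2]$ and $[1,R]$. Adding their weights gives
\[
8R\,\PP(\Xi=j)=\begin{cases}2&\text{if }j=0,\\5&\text{if }|j|=1,\\4&\text{if }2\leq|j|\leq R-2,\\3&\text{if }R-1\leq|j|\leq R.\end{cases}
\]
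Both sides of \eqref{eq:noise} equal $3$ at $z=1-R$ and $9$ at $z=2-R$. The second difference $F(z+1)-2F(z)+F(z-1)$ of the left side is $8R\,\PP(\Xi=-z)$. That of the right side is $4+[|z|=1]-2[z=0]$. These agree for $|z|\leq R-2$, and the claim follows by induction on $z$.
\end{proof}

\begin{proposition}\label{P:hard}
If $\HH$ contains all necklaces, all fans or all lanterns, then PPTP$(\HH)$ is \NPPP-hard and EVAL$(\HH)$ is \#P-hard.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:hard}]
Each variable $x_i$ will choose between two distributions with the same mean. The quadratic part of \eqref{eq:noise} then contributes only a linear function of $x$, which the prizes cancel.

\smallskip
\textbf{Construction.} With the integers of Proposition~\ref{P:encoding}, put
\[
\sigma=1+\sum_{i=1}^ka_i+\sum_{j=0}^mb_j,\qquad M=2^{m+2}\sigma,\qquad\Gamma=(k+1)M.
\]
Let $R$ be the least power of two above $10\Gamma^2$, and let $\lambda=1/(4R)$. A \emph{window of type $(a,\alpha)$} has width $\lambda a$ and contains a forced customer with probability $1-\alpha$. We use three groups of signal roads.
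\begin{itemize}
\item For $i=1,\ldots,k$, \emph{choice road} $i$ has two windows, numbered $j=0,1$. Window $j$ has type $(M+ja_i,\alpha_{ij})$ and also contains a sure customer with prize $p_{ij}$, where
\[
\alpha_{ij}=\frac{M}{2(M+ja_i)},\qquad p_{ij}=\lambda^2\Bigl(\frac85RM+ja_iM\Bigr).
\]
These $2k$ customers are the only ones that are not forced. The window is \emph{free} if this customer is not selected. A free window is open with probability $\alpha_{ij}$, and a window that is not free is always closed.
\item For $j=1,\ldots,m$, \emph{coin road} $j$ has one window, of type $(b_j,\frac12)$.
\item For $0\leq j<\log_2R$, there is a \emph{noise road} with one window, of type $(2^j,\frac12)$. These signals add up to $\lambda\Xi_1$. A last noise road has windows of types $(2,\frac14)$, $(R-1,\frac15)$ and $(R+1,\frac38)$. Its signal is distributed as $\lambda\Xi_2$.
\end{itemize}
Put $T=\lambda(kM+b_0+R)$. All widths and $T$ are at most $\frac12$, so Proposition~\ref{P:threshold} yields a network with a map in $\HH$. Its encoding has polynomial size.

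\smallskip
\textbf{Expected profit.} Define the integer random variable $Z$ by writing the sum of the choice and coin signals as $\lambda(Z+kM+b_0)$. It is independent of $\Xi$ and satisfies $|Z|\leq\Gamma<R$. Moreover,
\[
\max(Y,T)=T+\lambda(Z+\Xi)^+.
\]
Below, $c_1,c_2,c_3$ denote numbers that do not depend on $S$ and are computable in polynomial time. Let choice road $i$ have $n_i$ free windows and expected signal $\lambda\mu_i$. Equations \eqref{eq:threshold} and \eqref{eq:noise}, together with $2\lambda/(8R)=\lambda^2$, give
\[
\GG(S)=c_1+\lambda^2\Bigl(\sum_{i=1}^k\Phi_i+\Psi\Bigr),
\]
where
\[
\Phi_i=4R\mu_i-\frac85RMn_i,\qquad
\Psi=2\,\EE Z^2+\PP(Z=0)-M\sum_{i=1}^ka_i\,[\text{window $1$ of road $i$ is free}].
\]
Note that $-\Gamma^2\leq\Psi\leq3\Gamma^2$.

\smallskip
\textbf{Optimal sets encode assignments.} If $n_i=0$, then $\Phi_i=0$. If $n_i=1$, then $\mu_i=M/2$ whichever window is free, and $\Phi_i=\frac25RM$. If $n_i=2$, we write the maximum of the two contributions as their sum minus their minimum, and get $\mu_i=M-M\alpha_{i0}\alpha_{i1}$. Since $a_i\leq M/4$, we have $\alpha_{i0}\alpha_{i1}\geq\frac15$, so $\mu_i\leq\frac45M$ and $\Phi_i\leq0$.

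As $\frac25RM>4\Gamma^2$, every optimal set has $n_i=1$ for all $i$. For $x\in\{0,1\}^k$, let $S_x$ be the set that frees exactly window $x_i$ of each choice road $i$.

\smallskip
\textbf{Value of an assignment.} Under $S_x$, the mean of $Z$ does not depend on $x$. Choice road $i$ contributes
\[
\alpha_{ix_i}(M+x_ia_i)^2-\frac{M^2}4=\frac{M^2}4+\frac{x_ia_iM}2
\]
to the variance of $Z$. By independence, $2\,\EE Z^2=c_2+M\sum_ia_ix_i$. The last sum cancels in $\Psi$, and so
\[
\GG(S_x)=c_3+\lambda^2\,\PP(Z=0).
\]
If some free window is closed, then $Z\leq\sigma-M<0$. Hence $Z=0$ exactly when all $k$ free windows are open and the indicators $\zeta_j$ of the open coin windows solve \eqref{eq:knapsack}. It follows that
\[
2^{k+m}\,\PP(Z=0)=\#(x)\prod_{i=1}^k\frac M{M+x_ia_i}.
\]
The product lies between $1-\sigma/M=1-2^{-m-2}$ and $1$, and $\#(x)\leq2^m$. Therefore
\begin{equation}\label{eq:count}
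\#(x)-\frac14\ \leq\ \frac{2^{k+m}}{\lambda^2}\bigl(\GG(S_x)-c_3\bigr)\ \leq\ \#(x).
\end{equation}
With $K=c_3+\lambda^22^{-k-m}(\kappa-\frac12)$, we obtain $\max_S\GG(S)\geq K$ if and only if $\max_x\#(x)\geq\kappa$. For $k=0$, inequality \eqref{eq:count} recovers the number of satisfying assignments from one evaluation of $\CC$.
\end{proof}

\subsection{The classification}

Two more reductions are needed. Both are given in the Appendix. The \emph{theta graph} consists of two nodes joined by three parallel edges.

\begin{proposition}\label{P:theta}
The PPTP is NP-hard on subdivisions of the theta graph, even with unary lengths.
\end{proposition}

\begin{proposition}\label{P:planar}
On simple planar networks with unary lengths and probabilities in $\{\frac12,1\}$, the PPTP is \NPPP-hard and computing $\CC(S)$ is \#P-hard.
\end{proposition}

We can now state the main results.

\begin{theorem}\label{T:main}
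Let $\HH$ be a minor-closed family of graphs. With lengths in binary, PPTP$(\HH)$ is
\begin{itemize}
\item[(a)] solvable in polynomial time if $J(\HH)=0$;
\item[(b)] NP-complete if $0<J(\HH)<\infty$;
\item[(c)] \NPPP-complete if $J(\HH)=\infty$.
\end{itemize}
EVAL$(\HH)$ is solvable in polynomial time in cases (a) and (b), and is \#P-hard in case (c).
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:main}]
If $J(\HH)<\infty$, Proposition~\ref{P:eval} solves EVAL$(\HH)$ in polynomial time, and so PPTP$(\HH)$ is in NP. Part (a) is Proposition~\ref{P:cactus}. A block with a junction contains a cycle and a further path between two distinct nodes of that cycle. Thus $J(\HH)>0$ implies that $\HH$ contains the theta graph, and Proposition~\ref{P:theta} completes (b). Case (c) follows from Propositions~\ref{P:minors}, \ref{P:upper} and~\ref{P:hard}.
\end{proof}

\begin{theorem}\label{T:unary}
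Let $\HH$ be a minor-closed family of graphs. With unary lengths, PPTP$(\HH)$ is
\begin{itemize}
\item[(a)] solvable in polynomial time if $J(\HH)=0$;
\item[(b)] NP-complete if $J(\HH)>0$ and $\HH$ has bounded treewidth;
\item[(c)] \NPPP-complete if $\HH$ has unbounded treewidth.
\end{itemize}
With unary lengths, EVAL$(\HH)$ is solvable in polynomial time in cases (a) and (b), and is \#P-hard in case (c).
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:unary}]
Cases (a) and (b) follow as above, with Proposition~\ref{P:treewidth} in place of Proposition~\ref{P:eval}. A minor-closed family of unbounded treewidth contains every simple planar graph \citep{RS86}. Case (c) therefore follows from Propositions~\ref{P:upper} and~\ref{P:planar}.
\end{proof}

We say that $\HH$ has a \emph{compact deterministic equivalent} if some polynomial-time algorithm converts each network with a map in $\HH$, with lengths in binary, into a mixed integer linear program of optimal value $\max_S\GG(S)$.

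\begin{corollary}\label{C:milp}
Let $\HH$ be minor-closed. If $J(\HH)<\infty$, then $\HH$ has a compact deterministic equivalent. If $J(\HH)=\infty$, it has none unless the polynomial hierarchy collapses to NP.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{C:milp}]
Let $J(\HH)<\infty$. After multiplication by a common denominator, $\GG(S)+2\Lambda$ is a non-negative integer. By Proposition~\ref{P:eval}, we can build in polynomial time a NAND circuit that computes its bits from the incidence vector of $S$. The gate equations in the proof of Proposition~\ref{P:encoding} serve as constraints, and $\GG(S)$ is an affine function of the output bits.

Let $J(\HH)=\infty$. Feasibility of mixed integer linear programs is in NP, so a compact deterministic equivalent would put PPTP$(\HH)$ in NP. Then $\NPPP=\mathrm{NP}$ by Theorem~\ref{T:main}, and the hierarchy collapses by \citet{T91}.
\end{proof}

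\section{Conclusions}\label{SEC:conclusions}

We have classified the PPTP, and the computation of its expected cost, on all minor-closed families of maps. With binary lengths the deciding parameter is the number of junctions in a block. Neither the number of blocks nor the number of parallel roads is an obstacle to computing the expected cost. Treewidth, the usual parameter for deterministic routing, gives the boundary when lengths are unary.

Our results concern exact values, and they do not exclude good additive approximations. Two questions remain. The first is whether the exponent in Proposition~\ref{P:eval} must grow quadratically with the number of junctions. The second is to classify graph families in which customers may lie only at the given nodes. The answer will be different there, because tour lengths are submodular on outerplanar graphs \citep{HP95}, while subdivisions of outerplanar maps fall under Theorem~\ref{T:main}(c).

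\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{P:minors}]
In each of the three sequences, the graph of order $t$ is a minor of the graph of order $t+1$. It therefore suffices to show, for each $t$, that a block with enough junctions has one of the three graphs of order $t$ as a minor.

Suppress the nodes of degree two in such a block. This gives a $2$-connected minor $B$ with minimum degree at least three and as many nodes as we wish. Consider a depth-first search tree of $B$. Either some node has at least $2t+1$ children, or the tree contains a path as long as we wish.

\smallskip
\textbf{A node $u$ has $2t+1$ children.} Since $B$ has no cut node, $u$ is not the root. Contract the proper ancestors of $u$ into a node $u'$. Let $D$ be the node set of the subtree at a child of $u$. Every edge leaving $D$ ends at $u$ or at $u'$, and both ends occur, because $u$ is not a cut node. We claim that $D$ can be reduced to a single node, joined by a digon to one of $u,u'$ and by an edge to the other.

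If at least three edges leave $D$, it suffices to contract $D$ and delete surplus edges. If exactly two leave, the degrees inside $D$ sum to at least $3|D|-2>2(|D|-1)$. Thus $D$ contains a cycle, possibly a digon. By Menger's theorem, $B$ has two disjoint paths from this cycle to the complement of $D$. They use the two leaving edges, so one ends at $u$ and the other at $u'$. Contract the first path into $u$, the second to an edge, and the cycle to a digon between the starting nodes of the paths. This proves the claim.

At least $t+1$ children have their digon at the same node. Contracting one of these digons supplies the closing edge of a $t$-lantern.

\smallskip
\textbf{There is a long path.} Put $s=2t+2$. We use the following observation.
\begin{itemize}
\item[$(*)$] If a connected subgraph is disjoint from a path and adjacent to $s$ of its nodes, then the $t$-fan is a minor.
\end{itemize}
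To see this, contract the subgraph to $v_0$. Split the path into $t$ consecutive pieces with two of the $s$ nodes each, and with one more in the first piece and one more in the last. Then contract the pieces.

A $2$-connected graph with a path of length $\ell$ has a cycle of length at least $\sqrt\ell$ \citep{D52}. So we may take a cycle $Q$ of $B$ with at least $2s^2t$ nodes. Each component of $B-V(Q)$ has at least two neighbors on $Q$, and we contract it into one of them. Call the remaining edges outside $Q$ \emph{chords}. Every node of $Q$ had a third edge in $B$, and is now incident to a chord.

If some node is joined by chords to $s$ distinct nodes, then $(*)$ applies to this node and the rest of $Q$. Otherwise, a maximal matching of chords has at least $|V(Q)|/(2s)\geq st$ members. Number the nodes along $Q$, and view each chord of the matching as the interval between its ends. Among $st$ intervals, either $t$ are pairwise disjoint or $s$ have a common point.

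In the first case, $Q$ and the $t$ chords contract to the $t$-necklace. In the second case, since all ends are distinct, there is a $j$ such that the $s$ chords join the nodes $1,\ldots,j$ to distinct later nodes. Then $(*)$ applies again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:theta}]
We reduce from Subset Sum. As for half-products \citep{BB98}, the aim is to make a square appear in the objective. Let $a_1,\ldots,a_k$ be positive integers with sum $A\geq2$, and let $b\in\{1,\ldots,A\}$ be the target. Put $\varepsilon=A^{-3}$.

Take one signal road with $k$ windows of width $\frac12$. Window $i$ contains a forced customer with probability $1-\varepsilon a_i$, and a sure customer with prize
\[
p_i=\varepsilon a_i+\varepsilon^2(a_i^2/2-ba_i)>0.
\]
The theta graph is the $1$-necklace, and we apply Proposition~\ref{P:threshold} with $T=0$. The tour length is a constant plus the indicator that no window is open. Let $F$ index the windows whose sure customer of prize $p_i$ is not selected. Then $\GG(S)$ is a computable constant minus
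\[
\Theta(F)=\sum_{i\in F}p_i+\prod_{i\in F}(1-\varepsilon a_i).
\]
Put $s=\sum_{i\in F}a_i$. By the Bonferroni inequalities, the product equals
\[
1-\varepsilon s+\frac{\varepsilon^2}2\Bigl(s^2-\sum_{i\in F}a_i^2\Bigr)-\eta,\qquad\text{with } 0\leq\eta\leq\frac{\varepsilon^3A^3}6=\frac{\varepsilon^2}6.
\]
Hence $\Theta(F)=1-\varepsilon^2b^2/2+\varepsilon^2(s-b)^2/2-\eta$. This is at most $1-\varepsilon^2b^2/2$ if and only if $s=b$. Multiplying lengths and prizes by $4$ makes all edge lengths integers between $1$ and $4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:planar}]
We pass through vertex covers and Steiner trees, adapting the reductions of \citet{L82} and \citet{GJ77}. Write the $q=k+k'$ variables of the E-MAJSAT formula as $\xi=(\xi_1,\ldots,\xi_q)$.

\smallskip
\textbf{Vertex covers.} Express the gates of $\varphi$ by clauses, and remove crossings with the crossover of \citet{L82}, which only adds auxiliary variables. We obtain a formula $\psi$ in conjunctive normal form, with at most three literals per clause and a planar incidence graph. Its variables include $\xi_0,\xi_1,\ldots,\xi_q$, and their values extend to a satisfying assignment if and only if $\xi_0=\varphi(\xi)$.

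Replace each variable with $d$ occurrences by a cycle of length $2d+4$, whose nodes are alternately positive and negative. Replace each clause by a clique with one node per literal. Join each of these nodes to its own node of the matching sign on the cycle of its variable, following the order of the embedding. The result is a plane graph $H$.

A vertex cover contains at least half of each cycle and at least all but one node of each clique. Let $\nu$ be the sum of these bounds. A cover of size $\nu$ takes exactly the positive or exactly the negative nodes of each cycle, and so defines an assignment. The assignments that arise in this way are exactly those that satisfy $\psi$, because the uncovered node of each clique must belong to a true literal. For $i=0,\ldots,q$, fix a positive node $v_i^+$ and a negative node $v_i^-$ on the cycle of $\xi_i$.

\smallskip
\textbf{Steiner trees.} Put $\ell=2q+2$. We form a plane graph $H'$ whose nodes are \emph{sites} and \emph{clients}. The sites are the nodes of $H$. Each edge of $H$ becomes a client joined to its two ends, and each face becomes a client joined to the nodes on its boundary. All these edges have length $\ell$.

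A \emph{probe of weight $w$} at a site $v$ is a further client. It is joined to $v$ by an edge of length $\ell$, and to a face client adjacent to $v$ by an edge of length $\ell+w$. Add a probe of weight $1$ at $v_0^+$, and a probe of weight $2$ at $v_i^-$ for each $i\geq1$.

The clients together with a set $X$ of sites induce a connected subgraph if and only if $X$ is a vertex cover of $H$. The edge clients make this condition necessary. It is sufficient because two faces that share an edge are both adjacent to a covered end of it, and the dual graph is connected. For a cover $X$, a shortest spanning tree of the induced subgraph has length $\ell|X|$, plus a constant, plus the weights of the probes at sites outside $X$.

Given $\xi\in\{0,1\}^q$, consider the shortest tree that contains all clients and all sites $v_i^+$ with $i\geq1$ and $\xi_i=1$. Some cover of size $\nu$ contains these sites, and the total weight of the probes is less than $\ell$. Thus the tree uses a cover of size $\nu$. This cover encodes some $\xi'\geq\xi$, and its probes cost $2\sum_i\xi_i'+1-\varphi(\xi')$. The minimum is attained at $\xi'=\xi$. The length of the tree is therefore a constant plus $2\sum_i\xi_i-\varphi(\xi)$.

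\smallskip
\textbf{Tours.} Let $\Lambda'$ be the total length of $H'$, and put $P=2\Lambda'+3$. Every client has degree at least two. Replace each client of degree $d$ by a ring of $d$ \emph{ports}, joined by plain roads of length $P$, and attach one edge of $H'$ to each port in the order of the embedding. One port is the depot and the others are posts. The resulting network is simple and planar, and its lengths are integers of polynomial magnitude. Its terminals are the ports and the sites.

Suppose there are $\rho$ ring roads. Crossing each of them once and each edge of $H'$ twice costs $\rho P+2\Lambda'$. A plan in which some ring road is not crossed exactly once costs at least $\rho P+P-2$, which is more. So an optimal plan crosses each ring road once. Every edge of $H'$ ends at a port, and is then crossed an even number of times. Hence the shortest tour has length $\rho P$ plus twice the length of a shortest tree of $H'$ that contains the clients and the active sites.

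Finally, make $v_1^+,\ldots,v_q^+$ customers. If $\xi$ indicates which of them are active, the tour length is a constant plus $4\sum_i\xi_i-2\varphi(\xi)$. Let the $k$ customers that represent $x$ be sure, with prize $4$. Let the $k'$ customers that represent $z$ be forced, with probability $\frac12$. The selection given by $x$ then has expected profit $c+2^{1-k'}\#(x)$, for a constant $c$ that is computable in polynomial time. The threshold $K=c+2^{1-k'}\kappa$ gives \NPPP-hardness, and the case $k=0$ gives \#P-hardness.
\end{proof}

\end{document}
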